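# An Exact Phase Condition for Online Feedback Optimization without Timescale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi and Dörfler showed that enough regularization makes gradient-based Online Feedback Optimization (OFO) stable for every control gain. We ask how far a different controller can go. We allow any smooth finite-dimensional controller without direct feedthrough, with the gain scaling its whole dynamics. It must find the optimum under unknown output offsets and be locally exponentially stabilizing for every gain.

For a stable single-input single-output plant, under two nondegeneracy assumptions, we prove that such a controller exists if and only if the transfer function from the input to the gradient passes three tests. It must be minimum phase, its phase lag must stay below $\pi$, and its positive-frequency Nyquist curve must close no loop around the origin. For multivariable plants, the same tests are exact among gradient flows with a scalar filter. The controllers we construct are globally stabilizing for linear plants with quadratic costs. We also prove a lower bound on the controller order, which is tight up to constants on an example.

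*Keywords:* online feedback optimization, timescale separation, fundamental limitations, conformal mapping

## 1. Introduction

OFO drives a stable plant to an optimal steady state by feeding measurements to an optimization algorithm. The usual guarantees require the algorithm to be slow relative to the plant [2, 3]. Bianchi and Dörfler [1] gave a dominance condition under which the gradient flow is stabilizing for every gain, or equivalently for every time constant of the plant. They enforce it by regularizing the cost, which biases the steady state. They leave open the design of controllers that need less.

Other sufficient conditions rely on monotonicity of the plant [4] or on incremental dissipativity [5]. Yousefi and Simpson-Porco [6] avoid regularization by adding an estimator, which runs at the true time constant of the plant. None of these works says when the task is impossible for a controller that does not know that time constant.

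The question is one of simultaneous stabilization, for the continuum of time rescalings of one plant. Such problems rarely have explicit solutions [7]. A classical exception is the gain margin problem, solved by Tannenbaum through conformal mapping [8]. That approach has since been applied to delay margins [9] and to first-order optimization methods [10]. We borrow the use of conformal maps from this line of work, and characteristic loci from [11]. Our cascades of lags resemble the constant-phase networks of [12].

*Contributions:* We solve the problem for single-input single-output (SISO) plants, over all smooth controllers without feedthrough, and for multivariable plants, over gradient flows with a scalar filter (Theorem 1). Stability is local for nonlinear problems and global for linear-quadratic ones. For a linear SISO plant, the condition of [1] confines a certain Nyquist curve to a disk. The gradient flow tolerates a phase lag below $\pi/2$, a better controller can tolerate a lag below $\pi$, and none tolerates more. For unrestricted multivariable controllers we give a necessary and a sufficient condition, which coincide when the state is measured (Theorem 2). Finally, we bound from below the number of states that a SISO controller needs (Theorem 3). To our knowledge, these results are new.

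Section 2 states the problem. Section 3 proves the phase condition. Section 4 treats general multivariable controllers and controller order. Section 5 gives examples, and Section 6 lists what remains open.

### 1.1 Notation and preliminaries

We write $\mathbb C_+$ for the open right half-plane, $\overline{\mathbb C}_+$ for its closure, and $\operatorname{Arg}\in(-\pi,\pi]$ for the principal argument. We use the following standard facts.

- An equilibrium of a $C^1$ system is locally exponentially stable if and only if its Jacobian is Hurwitz.
- A locally uniform limit of zero-free holomorphic functions on a domain is zero-free or identically zero (Hurwitz).
- A conformal map between Jordan domains extends to a homeomorphism of their closures (Carathéodory).
- A function holomorphic on $\mathbb C_+$, continuous on $\overline{\mathbb C}_+\cup\{\infty\}$ and real on the real axis is a uniform limit of proper stable real rational functions (Fejér's theorem, after a Cayley transform).

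## 2. OFO at every timescale

Consider the plant
$$\dot x=f(x,u),\qquad y=g(x)+w,$$
with $u\in\mathbb R^m$, $y\in\mathbb R^p$, an unknown constant offset $w$, and steady-state output $h(u)+w$. The goal is to minimize $\Phi(u,h(u)+w)$. Define
$$F(u,y)=\nabla_u\Phi(u,y)+\nabla h(u)^\top\nabla_y\Phi(u,y).$$
Critical points solve $F(u,h(u)+w)=0$, and the controller of [1] is $\dot u=-\alpha F(u,y)$.

Fix a critical point $(x^\star,u^\star,y^\star)$ for $w=0$. Let $(A,B,C)$ be the linearized plant and $G(s)=C(sI-A)^{-1}B$. Let $R=\nabla_uF$ and $S=\nabla_yF$ at this point.

**Assumption 1.** The maps $f,g,F$ are $C^1$ and $A$ is Hurwitz. The matrices $R$ and $R+SG(0)$ are symmetric positive definite.

The second matrix is the Hessian of the reduced cost. Set
$$K_0=R^{-1}S,\qquad L(s)=K_0G(s),\qquad T(s)=I+L(s).$$
Thus $T$ is the transfer function from $u$ to the normalized gradient $R^{-1}F$. The eigenvalues of $T(0)$ are positive, and $T(\infty)=I$.

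**Assumption 2.** $\det T(i\omega)\ne0$ for all real $\omega$.

For a fixed SISO plant, this excludes finitely many values of $K_0$.

We consider all controllers of the form
$$\dot\xi=\alpha f_c(\xi,y),\qquad u=g_c(\xi),\qquad f_c,g_c\in C^1. \tag{1}$$
They may have any finite order and may depend on the plant and the cost, but not on $\alpha$.

**Definition 1.** The controller (1) is *admissible* if both of the following hold.

1. For $w=0$, the closed loop has an equilibrium $(x^\star,\xi^\star)$ with $g_c(\xi^\star)=u^\star$ that is locally exponentially stable for every $\alpha>0$.
2. For all small $w$, the nearby equilibrium, which exists by the implicit function theorem, satisfies $F(u,y)=0$.

Let $(A_c,B_c,C_c)$ be the linearization of (1) for $\alpha=1$, and let $K(z)=-C_c(zI-A_c)^{-1}B_c$. Define
$$\chi(s,z)=\det\big(zI-A_c-B_cG(s)C_c\big)=\det(zI-A_c)\,\det\big(I+K(z)G(s)\big).$$
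The closed-loop characteristic polynomial is a constant multiple of $\det(sI-A)\,\chi(s,s/\alpha)$. Stability for every gain therefore means that
$$\chi(s,as)\ne0\qquad\text{for all }s\in\overline{\mathbb C}_+,\ a>0. \tag{2}$$

**Lemma 1.** *Let Assumption 1 hold and let (1) be admissible. Then $A_c$ is invertible and $K(0)=K_0$. Moreover, $\det T(s)$ and $\det(zI-A_c)$ have no zeros in $\mathbb C_+$.*

*Proof.* Differentiating the equilibrium with respect to $w$ gives
$$A_c\,\delta\xi+B_c\,\delta y=0,\qquad \delta u=C_c\,\delta\xi=-K_0\,\delta y,\qquad \delta y=G(0)\,\delta u+\delta w.$$
Hence $(I+G(0)K_0)\delta y=\delta w$, so $\delta y$ ranges over $\mathbb R^p$ and $\operatorname{im}B_c\subseteq\operatorname{im}A_c$. By (2) at $s=0$, the matrix $A_c+B_cG(0)C_c$ is invertible. Its range lies in $\operatorname{im}A_c$, so $A_c$ is invertible. The first two equations now give $K(0)=K_0$.

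As $a\to0$, the zero-free functions $s\mapsto\chi(s,as)$ and $z\mapsto\chi(z/a,z)$ converge locally uniformly on $\mathbb C_+$. Their limits are $\det(-A_c)\det T(s)$ and $\det(zI-A_c)$. Hurwitz's theorem concludes the proof. ∎

Our designs will have the following form. Let $M$ be a scalar real rational function with $M(0)=0$ and $M(\infty)=\infty$, and let $(A_0,B_0,C_0)$ be a minimal realization of $1/M$. The *filtered gradient flow* is
$$\dot\xi=\alpha\big[(A_0\otimes I)\xi-(B_0\otimes I)R^{-1}F(u,y)\big],\qquad u=(C_0\otimes I)\xi. \tag{3}$$
For $m=1$ and $M(z)=z$, this is the controller of [1], up to a rescaling of $\alpha$.

Since $A_0$ is singular, controllability forces $F=0$ at every equilibrium of (3). Observability provides an equilibrium with $u=u^\star$. So (3) is admissible exactly when (2) holds.

Write $1/M=n/(d-n)$, where $d-n=\det(zI-A_0)$. For (3) we then have $\det(zI-A_c)=d^m$ and
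$$\chi(s,z)=\det\big(d(z)I+n(z)L(s)\big),\qquad d\text{ monic},\quad \deg n<\deg d,\quad n(0)=d(0). \tag{4}$$
If $m=p=1$ and $K_0\neq0$, then *every* admissible controller satisfies (4), with $d=\det(zI-A_c)$ and $n=dK/K_0$. This follows from Lemma 1.

## 3. A phase condition for stability at every gain

### 3.1 Main idea

Changing $\alpha$ slides the frequency response of the controller along that of the plant, so any frequency of one can meet any frequency of the other. The curve $M(i\nu)$ must therefore travel from $0$ to $\infty$ without touching the spectrum of $-T(i\omega)$ for any $\omega>0$. The argument principle restricts the side on which it can pass (Lemma 2). The Riemann mapping theorem shows that there is no further restriction (Lemma 3).

**Lemma 2.** *Let $d,n$ be real polynomials as in (4), with $d>0$ on $[0,\infty)$ and $q=\deg d$. For $\lambda\in\mathbb C$, put*
$$P_\lambda(z)=\frac{d(z)+(\lambda-1)n(z)}{(1+z)^q}.$$
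*Let $U$ be the set of $\lambda$ for which $P_\lambda$ has no zero on $i[0,\infty)$. For $\lambda\in U$, take the continuous argument of $P_\lambda$ on this half-axis that vanishes at $i\infty$, and let $\Theta(\lambda)$ be its value at $0$.*

*Then $U$ is open, $\Theta$ is a continuous branch of $\arg\lambda$ on $U$, and $\Theta\ge\operatorname{Arg}$ on $U$. For nonreal $\lambda\in U$,*
$$\Theta(\lambda)=\operatorname{Arg}\lambda+2\pi N(\lambda), \tag{5}$$
*where $N(\lambda)$ is the number of zeros of $P_\lambda$ in the open first quadrant.*

*Proof.* We have $P_\lambda(\infty)=1$ and $P_\lambda(0)=d(0)\lambda$. Compactness of $i[0,\infty]$ gives the first two claims.

Let $\lambda$ be nonreal. For $z\ge0$, the number $P_\lambda(z)$ is a positive multiple of $1+(\lambda-1)n(z)/d(z)$. This point lies on the line through $1$ and $\lambda$, which misses $(-\infty,0]$. So the argument of $P_\lambda$ changes by $-\operatorname{Arg}\lambda$ along the real axis from $0$ to $\infty$. It changes by $\Theta(\lambda)$ on the way back from $i\infty$ to $0$. The argument principle gives (5).

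For real $\lambda\in U$, the inequality $\Theta(\lambda)\ge\operatorname{Arg}\lambda$ follows by approaching $\lambda$ from the upper half-plane. ∎

**Lemma 3.** *Let $\Lambda\subset\{\operatorname{Im}>-\pi\}$ be compact and path connected, with $0\in\Lambda$. Suppose that its translates by distinct multiples of $2\pi i$ are disjoint, and let $\Sigma=e^\Lambda$. Then there is a real rational $M$, with $M(0)=0$ and $M(\infty)=\infty$, such that:*

*(a) $M$ is finite and different from $-1$ on $\overline{\mathbb C}_+$;*

*(b) $M(i\nu)\notin-\Sigma$ for all $\nu\ge0$.*

*Proof.* Let $\Lambda_j=\Lambda+(2j+1)\pi i$ for $j\in\mathbb Z$. The union of these sets is the preimage of $-\Sigma$ under the exponential. Fix $\rho>\max|\operatorname{Re}\Lambda|$.

*Step 1: a separating domain.* Let $E$ be the union of the segment $[-\rho,\rho]$, the sets $\Lambda_j\cap\{\operatorname{Im}\ge0\}$ with $j<0$, and their mirror images in the real axis. The set $E$ is compact. It is connected, because each $\Lambda_j$ with $j<0$ is path connected and contains a point below the real axis.

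Let $E'$ be the union of the sets $\Lambda_j$ with $j\ge0$ and the upward vertical ray from a highest point of $\Lambda_0$. This ray meets every $\Lambda_j$ with $j\ge0$ and lies higher than all of $E$. Hence $E'$ is closed, connected and unbounded. It lies in the open upper half-plane and is disjoint from $E$.

Let $V$ be the component of the complement of $E$ in the Riemann sphere that contains $\infty$. It is simply connected. The union of $E'$, its mirror image and $\infty$ is a compact subset of $V$. Map $\{|\zeta|>1\}\cup\{\infty\}$ conformally onto $V$, fixing $\infty$ and commuting with conjugation. For $r>1$ close to $1$, the image of the circle $|\zeta|=r$ bounds a symmetric Jordan domain $D$ with
$$E\subset D,\qquad \overline D\cap E'=\emptyset.$$
The closed upper half of $\partial D$ then misses every $\Lambda_j$. By symmetry, $\overline D$ contains no odd multiple of $\pi i$.

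*Step 2: a conformal map.* Map $\mathbb C_+$ conformally onto $D$ by $\psi$, with $\psi(1)=0$ and $\psi'(1)>0$, and extend $\psi$ to the boundary. It is real and increasing on $[0,\infty]$, and it maps $i[0,\infty]$ onto the upper half of $\partial D$. So $M_0=e^\psi$ satisfies:

- $M_0\ne-1$ on $\overline{\mathbb C}_+\cup\{\infty\}$;
- $M_0(i\nu)\notin-\Sigma$ for $\nu\in[0,\infty]$;
- $|M_0(0)|<\min|\Sigma|$ and $|M_0(\infty)|>\max|\Sigma|$.

By compactness, these properties survive small uniform perturbations. We may thus replace $M_0$ by a proper stable real rational function.

*Step 3: the two ends.* For small $\varepsilon>0$, set
$$M(z)=M_0(z)\,\frac{z(1+\varepsilon z)}{z+\varepsilon},$$
and let $z\in\overline{\mathbb C}_+$.

- If $|z|\le\varepsilon^{1/2}$, then $|M|\le(1+\varepsilon^{3/2})|M_0|<\min|\Sigma|$.
- If $|z|\ge\varepsilon^{-1/2}$, then $|M|\ge|M_0|/(1+\varepsilon^{3/2})>\max|\Sigma|$.
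- In between, $M=M_0\,(1+O(\varepsilon^{1/2}))$ uniformly.

Since $1\in\Sigma$, properties (a) and (b) follow. ∎

### 3.2 Main result

Label the eigenvalues of $T(i\omega)$ as continuous functions $\lambda_1(\omega),\dots,\lambda_m(\omega)$ of $\omega\in[0,\infty]$. Under Assumption 2, each has a continuous argument $\varphi_j(\omega)$ with $\varphi_j(\infty)=0$. The *phase test* consists of three conditions.

- **(P1)** $\det T(s)\ne0$ for all $s\in\mathbb C_+$.
- **(P2)** $\varphi_j(\omega)>-\pi$ for all $j$ and $\omega$.
- **(P3)** If $\lambda_j(\omega)=\lambda_{j'}(\omega')$, then $\varphi_j(\omega)=\varphi_{j'}(\omega')$.

Condition (P3) says that these curves close no loop around the origin. The theorem below holds for any labelling, so the test does not depend on the labelling.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *An admissible filtered gradient flow (3) exists if and only if (P1)–(P3) hold.*
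2. *If $m=p=1$, an admissible controller (1) of any order exists if and only if (P1)–(P3) hold.*

*If the plant is linear and the cost is quadratic, an admissible flow (3) is globally exponentially stabilizing for every $\alpha>0$ and every $w$.*

*Proof. Necessity.* If $K_0=0$, then $T=I$ and the test holds. Otherwise (4) applies in both cases. Lemma 1 gives (P1) and shows that $d>0$ on $[0,\infty)$, so Lemma 2 applies. By (2) and Assumption 2, $\lambda_j(\omega)\in U$ for $0<\omega<\infty$. We claim that
$$\Theta(\lambda_j(\omega))=\varphi_j(\omega),\qquad 0<\omega<\infty. \tag{6}$$

Both sides are continuous arguments of $\lambda_j$, so their difference is a constant $2\pi N_j$. For large $\omega$ we have $\varphi_j=\operatorname{Arg}\lambda_j$, so $N_j\ge0$ by Lemma 2. It suffices to show that $\sum_jN_j=0$.

Let $Q$ be the closed first quadrant without the origin. On $Q\times[0,\infty]$, define
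$$X(s,a)=\frac{\chi(s,as)}{(1+as)^{qm}},\qquad X(s,\infty)=1.$$
This function is continuous. It has no zero for $a>0$, by (2). It has none for $a=0$, where it equals $d(0)^m\det T(s)$. The domain is contractible, so $X$ has a continuous argument that vanishes at $a=\infty$.

For $s>0$, the function $X$ is real, so this argument is zero. At $a=0$ it is therefore the branch of $\arg\det T(s)$ that vanishes on the positive axis. That branch tends to $0$ as $s\to\infty$, so it equals $\sum_j\varphi_j(\omega)$ at $s=i\omega$. On the other hand,
$$X(i\omega,a)=\prod_jP_{\lambda_j(\omega)}(ia\omega),$$
so the same value equals $\sum_j\Theta(\lambda_j(\omega))$. This proves (6). Letting $s\to0$ also gives $\sum_j\varphi_j(0)=0$.

Since $\Theta>-\pi$, (6) gives (P2) for $0<\omega<\infty$. Each $\varphi_j(0)$ is a multiple of $2\pi$ and is at least $-\pi$. As these numbers sum to zero, they all vanish. Thus (P2) holds everywhere.

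For (P3), suppose that $\lambda_j(\omega)=\lambda_{j'}(\omega')=\lambda$. If one of the two frequencies lies in $(0,\infty)$, then $\lambda\in U$. Both phases then equal $\Theta(\lambda)$, by (6) and continuity. Otherwise both phases are zero.

*Sufficiency.* Apply Lemma 3 to
$$\Lambda=\{\ln|\lambda_j(\omega)|+i\varphi_j(\omega):\ 1\le j\le m,\ \omega\in[0,\infty]\}.$$
Its hypotheses follow from (P2), (P3) and $\lambda_j(\infty)=1$. Use the resulting $M$ in (3). By (a), $n$ has no zero in $\overline{\mathbb C}_+$. The closed-loop eigenvalues in $\overline{\mathbb C}_+$ are therefore the zeros of
$$\Delta_a(s)=\det\big(M(as)I+T(s)\big),\qquad a=1/\alpha.$$
By (b) and conjugate symmetry, no eigenvalue lies on the imaginary axis, whatever $a$ is. The number of unstable eigenvalues is thus independent of $a$, and we may take $a$ small.

By (a) and $M(\infty)=\infty$, there is $\eta>0$ such that $|1+M|\ge\eta$ on $\overline{\mathbb C}_+$. Choose $r$ so that $\|L(s)\|<\eta$ for $|s|\ge r$. Then $\Delta_a(s)\ne0$ for these $s\in\overline{\mathbb C}_+$. On the remaining compact half-disk, $\Delta_a\to\det T$ uniformly as $a\to0$, and $\det T$ has no zero there. This proves (2).

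In the linear-quadratic case the closed loop is affine, with a matrix that does not depend on $w$. Stability is then global. ∎

### 3.3 On the phase test

*The condition of [1].* In the notation of [1, Assumption 4], that condition is
$$\mu_\Phi-\ell_{\Phi_u}>\ell_{\Phi_y}\ell_f\ell_g\,\frac{\zeta_3}{\mu_3}\sqrt{d_3/c_3}. \tag{7}$$
For a linear plant, the same assumption gives $\|e^{At}\|\le\sqrt{d_3/c_3}\,e^{-\mu_3t/\zeta_3}$ and $\|K_0\|\le\ell_{\Phi_y}/(\mu_\Phi-\ell_{\Phi_u})$. So (7) implies $\|L\|_\infty<1$, which confines the eigenvalues of $T(i\omega)$ to the disk $|\lambda-1|<1$.

*The plain gradient flow.* Let $m=1$ and $M(z)=z$, and write $\varphi=\varphi_1$. If $T(i\omega)$ lies on the negative imaginary axis, some gain produces the closed-loop eigenvalue $i\omega$. Otherwise the sufficiency argument above applies. Hence the flow is admissible if and only if (P1) holds and
$$-\pi/2<\varphi(\omega)<3\pi/2\qquad\text{for all }\omega. \tag{8}$$

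*The least regularization.* Take a linear SISO plant with $G(0)>0$ and the regularized cost $\frac{\mu+\rho}2u^2+\frac12y^2$. Then $T=1+kG$ with $k=G(0)/(\mu+\rho)$. Apart from finitely many values, Theorem 1 decides for each $\rho\ge0$ whether any admissible controller exists. If $k$ is below the gain margin of $G$, the curve $T(i\omega)$ misses $(-\infty,0]$ and the test holds. So when the positive stabilizing gains of $G$ form an interval, the gain margin determines the infimal regularization exactly.

*Feedthrough.* Under Assumption 2, (P1) says that the static law $F(u,y)=0$, solved instantaneously, is locally exponentially stabilizing. That law is not of the form (1). Conditions (P2) and (P3) are the additional cost of computing the input through dynamics of unknown relative speed.

## 4. General controllers and their order

We first give an explicit construction. Given real $m\times p$ matrices $K^0,\dots,K^J$ with $K^J=0$, define the cascade of lags
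$$K(z)=\sum_{j=1}^J\frac{K^{j-1}-K^j}{1+\varepsilon^jz}. \tag{9}$$

**Lemma 4.** *Let $\delta>0$, and let $\varepsilon>0$ be small enough. For every $z\in\overline{\mathbb C}_+$ there is $j\in\{1,\dots,J\}$ such that*
$$\|K(z)-K^j\|\le\|K^{j-1}-K^j\|+\delta.$$

*Proof.* Choose $j$ so that $|\ln|\varepsilon^jz||$ is smallest, with $j=1$ if $z=0$. The factors $1/(1+\varepsilon^{j'}z)$ are $O(\varepsilon^{1/2})$ for $j'<j$ and $1+O(\varepsilon^{1/2})$ for $j'>j$, uniformly in $z$. The factor with index $j$ has modulus at most one. The differences with index above $j$ sum to $K^j$. ∎

Let $\mathcal S$ be the set of real matrices $\bar K$ for which $A-B\bar KC$ is Hurwitz. It contains $0$.

**Theorem 2.** *Let Assumption 1 hold, with $m$ and $p$ arbitrary.*

1. *If an admissible controller exists, then (P1) holds.*
2. *An admissible controller exists if $K_0$ can be joined to $0$ by a path in $\mathcal S$.*
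3. *If $C$ has full column rank and Assumption 2 holds, an admissible controller exists if and only if (P1) holds.*

*Proof.* The first claim is part of Lemma 1.

For the second, note that $\det(I+\bar KG(s))\ne0$ for all $\bar K$ on the path and all $s\in\overline{\mathbb C}_+\cup\{\infty\}$. By compactness, this remains true for complex $\bar K$ near the path. Take closely spaced points $K^0=K_0,\dots,K^J=0$ on the path. By Lemma 4,
$$\det(I+K(z)G(s))\ne0\qquad\text{for all }s,z\in\overline{\mathbb C}_+.$$
Shift $(u^\star,y^\star)$ to the origin, and use the controller $u=\sum_j\xi_j$ with
$$\dot\xi_j=-\alpha\varepsilon^{-j}\big(\xi_j+(K^{j-1}-K^j)y+e_j\big).$$
Here $e_1=R^{-1}F(u,y)-u-K_0y$, and $e_j=0$ for $j>1$. Summing the equilibrium equations gives $F=0$. Since $e_1$ has zero Jacobian at the origin, the linearization is (9), and (2) holds.

For the third claim, (P1) and Assumption 2 give $K_0\in\mathcal S$. The stabilizing state feedbacks are the image of the convex set
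$$\{(P,Y):\ P\succ0,\ AP+PA^\top-BY-Y^\top B^\top\prec0\}$$
under $(P,Y)\mapsto YP^{-1}$ [13], so they form a path-connected set. If $C$ has full column rank, the linear map $\bar K\mapsto\bar KC$ is onto. Hence $\mathcal S$ is path connected too. ∎

The same cascade gives a global result for nonquadratic costs.

**Corollary 1.** *Consider a stable linear SISO plant with $G(0)>0$. Let $\Phi=\frac\mu2u^2+\Phi_y(y)$, where $\mu>0$ and $\Phi_y$ is convex with $\ell$-Lipschitz derivative. Put $k=\ell G(0)/\mu$, and suppose that, for some $\tau\ge0$,*
$$\inf_\omega\big(1+k\operatorname{Re}[(1+i\tau\omega)G(i\omega)]\big)>0. \tag{10}$$
*Then there is a stable strictly proper filter $\kappa$ such that the controller $u=-\kappa(s/\alpha)\,G(0)\Phi_y'(y)/\mu$ makes the optimum globally asymptotically stable for every $\alpha>0$ and every $w$.*

*Proof.* Let $\kappa$ be (9) with $K^j=1-j/J$. Since $\kappa(0)=1$, the equilibrium is the optimum. By Lemma 4, we can keep $\kappa(i\nu)$ within $2/J$ of $[0,1]$.

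Inequality (10) persists, uniformly, when $k$ is replaced by any number in $[0,k]$. Moreover, $(1+i\tau\omega)G(i\omega)$ is bounded. So for large $J$ and every $\alpha$, (10) holds with $G(i\omega)$ replaced by $\kappa(i\omega/\alpha)G(i\omega)$. This is Popov's criterion [14, §7.1] for a Hurwitz system in feedback with a time-invariant nonlinearity in the sector $[0,\ell]$. The nonlinearity here is $\Phi_y'$, shifted to the equilibrium. ∎

Our next result shows that going beyond the lag $\pi/2$ in (8) can require many controller states.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $m=p=1$. Let $0<\vartheta<\pi/2$ and $0<r_1<r_2$. Suppose that, for each $r\in(r_1,r_2)$, some frequency satisfies $|T(i\omega)|=r$ and $\varphi(\omega)\le-\pi/2-\vartheta$. Then the order $q$ of every admissible controller satisfies*
$$q\ge\frac{\ln(r_2/r_1)}{8\ln(9/\vartheta)}.$$

*Proof.* The hypothesis forces $K_0\ne0$, so (4) applies. The function $M=d/n-1$ has degree at most $q$, and hence at most $2q-2$ critical values. Put $l=\ln(r_2/r_1)/(4q)$. Some annulus $\{|\ln|v|-t_0|<l\}$ inside $\{r_1<|v|<r_2\}$ contains no critical value.

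On $[0,\infty)$, the function $n/d$ is continuous and goes from $1$ to $0$. So on some interval of positive $z$, the function $M$ increases across the annulus. Continue its inverse from that interval to a branch $\zeta$ on the annulus slit along the negative axis.

This branch is injective and commutes with conjugation, so it is real only at real points. It omits $0$ and $\infty$, because $M(0)=0$ and $M(\infty)=\infty$. Being increasing on the real interval, it maps the upper half of the annulus into the upper half-plane. Therefore
$$\beta(t,\theta)=\operatorname{Arg}\zeta(e^{t_0+t+i\theta})$$
is harmonic on the rectangle $|t|<l$, $0<\theta<\pi$. It takes values in $(0,\pi)$ and vanishes on the side $\theta=0$. Comparing boundary values, the maximum principle gives
$$\beta(t,\theta)\le\theta+\sqrt2\,\pi\,\frac{\cosh(t/2)\cos(\theta/2-\pi/4)}{\cosh(l/2)}.$$
In particular, $\beta(0,\theta)\le\theta+9e^{-l/2}$.

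Choose $\lambda=T(i\omega)$ with $|\lambda|=e^{t_0}$ and $\varphi(\omega)\le-\pi/2-\vartheta$. By (P2), $-\lambda=e^{t_0+i\theta}$ with $0<\theta\le\pi/2-\vartheta$. By (6), $\Theta(\lambda)=\operatorname{Arg}\lambda$, so (5) gives $N(\lambda)=0$.

But $\zeta(-\lambda)$ is a zero of $d+(\lambda-1)n$. It must then lie outside the open first quadrant, so $\beta(0,\theta)\ge\pi/2$. Hence $\vartheta\le9e^{-l/2}$, which is the claim. ∎

## 5. Examples

### 5.1 Three equal lags

Let $G(s)=1/(s+1)^3$ and $\Phi=\frac\mu2u^2+\frac12y^2$, so that $k=1/\mu$. We have $\|G\|_\infty=1$ and $\min_\omega\operatorname{Re}G(i\omega)=G(i)+i/4=-1/4$, and the gain margin is $8$. Therefore:

- condition (7) requires $\mu>1$;
- the gradient flow is admissible exactly when $\mu>1/4$;
- some controller is admissible when $\mu>1/8$, and none is when $\mu<1/8$.

Write $k=8(1-\epsilon)$. We show that the least order of an admissible controller grows like $\ln(1/\epsilon)$ as $\epsilon\downarrow0$.

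For the lower bound, expand around the phase crossover:
$$T\big(i(\sqrt3-t)\big)=\epsilon-(1-\epsilon)\tfrac32e^{i\pi/6}t+O(t^2).$$
For suitable constants $c_1,c_2>0$ and $c_1\epsilon\le t\le c_2$, the phase is at most $-2\pi/3$ and the modulus is comparable to $t$. Theorem 3 applies with $\vartheta=\pi/6$ and $r_2/r_1$ of order $1/\epsilon$.

For the upper bound, let $\bar k\in[0,8)$ and factor $(1+s)^3+\bar k$. For $s\in\overline{\mathbb C}_+$, its three linear factors, suitably ordered, have moduli at least $1$, $\sqrt3/2$ and $1-\bar k^{1/3}/2\ge(8-\bar k)/24$. Hence
$$|(1+s)^3+\bar k|>(8-\bar k)/28.$$
Take $K^0=k$ and $8-K^j=\min\{8,\frac{31}{30}(8-K^{j-1})\}$. Each step is at most $(8-K^j)/30$, so Lemma 4 gives $1+K(z)G(s)\neq0$ for all $s,z\in\overline{\mathbb C}_+$. The controller in the proof of Theorem 2 is then admissible, and it has $O(\ln(1/\epsilon))$ states.

### 5.2 Obstructions due to phase alone

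Any stable real rational $T$ with $T(\infty)=1$ and $T(0)>1$ arises from the plant $G=T-1$ and the convex cost $\frac12u^2+y^2/(2G(0))$. Take
$$T(s)=\Big(\frac{s+b}{s+1}\Big)^3,\qquad b>1.$$
This plant has a nonnegative impulse response. Condition (P1) always holds, and so does (P3), because $|T(i\omega)|$ is strictly decreasing. The largest phase lag is $3\arcsin\frac{b-1}{b+1}$. We obtain the following ranges.

| Requirement | Range of $b$ |
|---|---|
| Condition (7) holds | only if $b<2^{1/3}$ |
| The gradient flow is admissible | if and only if $b<3$ |
| Some controller (1) is admissible | if and only if $b<7+4\sqrt3$ |
| The static law is stabilizing | all $b$ |

Condition (P3) is not redundant either. Take
$$T(s)=\Big(\frac{s+1}{s+100}\Big)^5\,\frac{s+2\cdot10^{10}c}{s+c},\qquad c>0.$$
Conditions (P1) and (P2) hold. As $c\to0$, the curve $\ln T(i\omega)$ converges uniformly, after reparametrization, to two graphs over the log-modulus axis with a common left endpoint. The first has nonpositive phase and extends further to the right. The second reaches the phase $5\arcsin(99/101)>2\pi$.

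So the first graph, raised by $2\pi$, crosses from above the second to below it. Such a crossing persists under small uniform perturbations. For small $c$, (P3) fails and no admissible controller exists.

### 5.3 The oscillator of [1]

The plant in [1, §5.1] has $G(s)=10/(s^2+2s+101)$. Here $\operatorname{Re}[(1+i\omega/2)G(i\omega)]>0$, so (10) holds for every $k$. By Corollary 1, this plant needs no regularization, for any $\mu>0$ and any convex output cost with Lipschitz derivative.

The plain gradient flow does need it. With the cost $0.01u^2+y^2$ printed in [1] and $\alpha=1000$, the characteristic polynomial is approximately $s^3+22s^2+141s+4000$. It is not Hurwitz, since $22\cdot141<4000$. This does not contradict the theorem of [1]: for these data, (7) reads $\mu_\Phi>0.198$, where the text has $0.0198$.

## 6. Conclusion and research directions

For nondegenerate SISO problems, (P1)–(P3) mark the exact limit of OFO without timescale separation, among smooth controllers without feedthrough and for local exponential stability. A filtered gradient flow attains this limit. It can remove the need for regularization altogether, although it may require a high order.

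Three questions remain open. For matrix-valued controllers with partial measurements, Theorem 2 leaves a gap between necessity and sufficiency. For nonlinear problems outside Corollary 1, our constructions are only local. Finally, our filters may have widely separated poles, and we prove no convergence rate that is uniform in the gain.
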